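# Private Continual Release of the Leader of a Random Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately the largest of $d$ running sums, and the attribute attaining it, can be continually released with differential privacy when the observations arrive in random order. Privacy is required for every stream. For $n$ observations in adversarial order, the error is known to be about $n^{1/3}$, even for binary data. We show that for every binary dataset, random order reduces the error to a polylogarithm of $n$ and $d$, even under pure privacy. Real-valued data behave differently. For observations with $q+1$ equally spaced levels in $[0,1]$, large $d$ and constant $\epsilon$, the optimal error is about $\min\{q,n^{1/6}\}$ under approximate privacy and $\min\{q^2,n^{1/4}\}$ under pure privacy. The lower bounds hold for independent, identically distributed observations. If the differences between attributes are light-tailed, polylogarithmic error is again possible for real-valued data under approximate privacy. The upper bounds rest on a theorem that does not involve privacy: a randomly ordered stream has few essentially different leaders.

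## I. Introduction

Many monitoring services report a leader: the most common diagnosis so far, the best-selling product, or the forecasting model with the best record. The report is refreshed as data arrive, and each refresh can disclose something about the people behind the data. Differential privacy under continual observation [2], [3], [4] limits this disclosure.

A single running sum can be released with polylogarithmic error [3], [4]. Leaders are much harder. Jain, Raskhodnikova, Sivakumar and Smith [5] considered releasing the largest of $d$ running sums (MaxSum) and its index (SumSelect). For large $d$, both need error $\tilde\Omega(n^{1/3})$ over $n$ steps, although a single release needs error only $O(\log d)$. Their hard stream is carefully ordered. It first supplies the sensitive records and then pushes each attribute into the lead in turn.

Perrier, Asghar and Kaafar [1] studied a less pessimistic model, in which privacy holds for all streams but utility is measured on random ones. They moved from binary to real-valued observations, showed that light tails reduce the noise needed for a sum, and named other statistics as a direction for further work. Their model raises three questions about leaders. Does the polynomial cost of continual observation survive on random streams? Are real values merely a rescaling of binary ones, as they are for sums? Do light tails help?

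We answer all three. The table gives the optimal error, up to logarithmic factors, for values in $[0,1]$, constant $\epsilon$ and $d=n$. All rows but the first are new.

| Stream | Approximate privacy | Pure privacy |
|---|---|---|
| Adversarial order, binary or real [5] | $n^{1/3}$ | $n^{1/2}$ |
| Random order, binary | polylog | polylog |
| Random order, $q+1$ levels | $\min\{q,n^{1/6}\}$ | $\min\{q^2,n^{1/4}\}$ |
| Random order, real | $n^{1/6}$ | $n^{1/4}$ |
| I.i.d., real, light-tailed gaps | polylog | not determined |

The second row concerns exactly the problems of [5]. It assumes nothing about the dataset: attributes may be arbitrarily correlated, and any number of them may be nearly tied. For example, let the attributes record which of $d$ classifiers label an example correctly. On any i.i.d. stream, we can privately maintain a classifier whose number of training errors is within a polylogarithm of the minimum. This is far below the sampling fluctuation $\sqrt n$.

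The results are asymptotic. The logarithmic factors in our proofs are large, and we make no claim about practical performance.

## II. Background

### A. Problem Statement

A stream $\sigma$ consists of observations $\sigma(1),\dots,\sigma(n)\in[0,B]^d$, with $n,d\ge2$. Write
$$c_j(t)=\sum_{i\le t}\sigma_j(i),\qquad c^*(t)=\max_{j\in[d]}c_j(t).$$
An index $j$ is an *$a$-leader* of a vector if coordinate $j$ is within $a$ of the largest coordinate. An $a$-leader at step $t$ is an $a$-leader of $(c_j(t))_j$.

We write $z_j=(\sigma_j(i))_{i\le n}$ for the column of attribute $j$, and $\|\cdot\|$ for the Euclidean norm.

### B. Privacy Definitions

**Definition 1 (Privacy).** A mechanism $M$ is $(\epsilon,\delta)$-differentially private if, for all streams $\sigma,\sigma'$ differing in one observation and all sets $O$ of output sequences,
$$\Pr[M(\sigma)\in O]\le e^\epsilon\Pr[M(\sigma')\in O]+\delta.$$
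Privacy is *pure* if $\delta=0$ and *approximate* otherwise.

**Definition 2 (Utility).** A mechanism is $(\alpha,\beta)$-useful for MaxSum if, with probability at least $1-\beta$, its output at every step $t$ is within $\alpha$ of $c^*(t)$. For SumSelect, its output at every step must be an $\alpha$-leader. As in [1], the probability covers both the mechanism and the stream.

Throughout, $L=10+\lceil\log_2(nd/\beta)\rceil$.

### C. Statistical Definitions

**Definition 3 (Random order).** A stream is *randomly ordered* if its distribution is invariant under permutations of the observations. This includes i.i.d. streams and uniformly shuffled fixed datasets.

**Definition 4 (Resolution).** A stream has *resolution* $q$ if all its entries lie in $\{0,B/q,2B/q,\dots,B\}$. Binary streams have $q=1$, and $q=\infty$ means no restriction.

**Definition 5 (Light-tailed gaps).** Fix $p\in(0,1/3]$. For a random observation $X$, let
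$$\omega_{jj'}=\inf\{y:\Pr[|X_j-X_{j'}|\le y]\ge1-p\}.$$
We say that $X$ has *light-tailed gaps* if $\Pr[|X_j-X_{j'}|>u\,\omega_{jj'}]\le2^{-u/2}$ for all $j,j'$ and all $u\ge1$.

This holds if each gap is light-tailed beyond its $p$-quantile in the sense of [1], which bounds the same probability by $p^u$. By Borell's lemma [10], it also holds for every log-concave distribution.

### D. The Binary Tree Algorithm and Other Tools

**Fact 1** ([3], [4], [6], [7]). *For $\epsilon_0,s>0$, each tool below is $(\epsilon_0,0)$-differentially private. Except with probability $e^{-3L}$, it meets its guarantee with error $\eta=CL^3s/\epsilon_0$, where $C$ is an absolute constant.*

- *A binary tree (BT) counter takes a function of one observation, with values in an interval of length $s$. It reports all $n$ running sums of that function within $\eta$.*
- *AboveThreshold takes a threshold $\Theta$ and up to $n$ adaptively chosen queries of sensitivity $s$. It fires, and stops, only on a query of value at least $\Theta-\eta$. It passes only on queries of value at most $\Theta+\eta$.*
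- *The exponential mechanism takes at most $nd$ scores of sensitivity $s$ and selects one within $\eta$ of the largest.*

**Fact 2** (Concurrent composition [8], [9]). *Let interactive tools with fixed pure privacy parameters $\epsilon_i$ be used on one stream, in any adaptive interleaving. The result is $(\sum_i\epsilon_i,0)$-differentially private. For $\epsilon\le1$, it is $(\epsilon,\delta)$-differentially private if $\sum_i\epsilon_i^2\le\epsilon^2/(8\ln(e/\delta))$.*

### E. Goal

Let $n^{-1/2}\le\epsilon\le1$ and define
$$k=\begin{cases}\min\{q^2,\ d,\ (\epsilon^2n)^{1/3}\},&\delta>0,\\ \min\{q^2,\ d,\ (\epsilon^2n)^{1/4}\},&\delta=0.\end{cases}$$
We show that tracking the leader is as hard as tracking $k$ sums, up to logarithmic factors.

**Theorem 1.** *There is an $(\epsilon,\delta)$-differentially private mechanism that is $(\alpha,\beta)$-useful for both MaxSum and SumSelect on every randomly ordered stream of resolution $q$, with*
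$$\alpha=O\!\left(\frac{BL^{8}\sqrt{k\ln(e/\delta)}}{\epsilon}\right)\ \text{ if }\delta>0,\qquad \alpha=O\!\left(\frac{BL^{13}k}{\epsilon}\right)\ \text{ if }\delta=0.$$

**Theorem 2.** *For $\delta>0$, there is an $(\epsilon,\delta)$-differentially private mechanism that is $(\alpha,\beta)$-useful for both problems on every i.i.d. stream with light-tailed gaps, with*
$$\alpha=O\!\left(\frac{BL^{13}\sqrt{\ln(e/\delta)}}{p^{3/2}\epsilon}\right).$$
*The mechanism does not know the distribution or its quantiles.*

**Theorem 3.** *Let $n$ exceed an absolute constant, and let $\delta\le1/n$ and $\beta\le10^{-4}$. Suppose an $(\epsilon,\delta)$-differentially private mechanism is $(\alpha,\beta)$-useful for MaxSum, or for SumSelect, on every i.i.d. stream of resolution $q$. Then, even if it sees the whole stream in advance,*
$$\alpha=\Omega\!\left(\frac{B\sqrt k}{\epsilon\ln^4n}\right)\ \text{ if }\delta>0,\qquad \alpha=\Omega\!\left(\frac{Bk}{\epsilon\ln^8n}\right)\ \text{ if }\delta=0.$$

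By rescaling, we take $B=1$ in all proofs.

## III. Motivation and Overview of the Proposed Mechanism

### A. Motivation

One could run a BT counter for every attribute, but the error would be polynomial in $d$. One could instead select a new leader whenever the current one falls behind by $a$. This fails too, since two independent fair-coin attributes exchange such a lead about $\sqrt n/a$ times.

In that example, however, the lead always returns to an attribute that has held it before. This suggests keeping a counter for every former leader and paying only for new ones.

### B. Overview of the Mechanism

**Mechanism 1 (Shortlist).** The parameters are $K$, $\epsilon_0$ and $a$. Every tool has privacy parameter $\epsilon_0$.

1. Start with the shortlist $V=\{1\}$. Each $j\in V$ has a BT counter $\hat c_j$. A counter created late first reads the stored past observations. Write $\hat c^*(t)=\max_{j\in V}\hat c_j(t)$.
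2. At step $t$, if $|V|<K$, give the query $c^*(t)-\hat c^*(t)$ to AboveThreshold with threshold $20a$.
3. If it fires, select $j$ by the exponential mechanism with scores $c_j(t)$, add $j$ to $V$, and restart AboveThreshold.
4. Release $\hat c^*(t)$ and an index attaining it.

### Privacy

Given the earlier outputs of the tools, every query and score has sensitivity $1$. At most $3K$ tools are used on any stream. By Fact 2, Mechanism 1 is $(\epsilon,\delta)$-differentially private with
$$\epsilon_0=\frac{\epsilon}{\sqrt{24K\ln(e/\delta)}}\quad(\delta>0),\qquad \epsilon_0=\frac{\epsilon}{3K}\quad(\delta=0).\tag{1}$$
It remains to show that a small $K$ suffices.

## IV. Bounding the Length of the Shortlist

**Definition 6 (Chain).** An *$(a,R)$-chain* is a sequence of pairs $(t_1,j_1),(t_2,j_2),\dots$ in which each $j_m$ is an $a$-leader at step $t_m$ and, for all $l<m$,
$$c_{j_m}(t_m)-c_{j_l}(t_m)>15a,\qquad \|z_{j_m}-z_{j_l}\|>R.$$
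When $R=0$, the second condition follows from the first.

**Theorem 4 (Few leaders).** *There is an absolute constant $C_\star$ with the following property. Let $a\ge C_\star L^3$ and $0\le R\le\sqrt n$, and put*
$$\kappa=\min\{q^2,\ 1+\sqrt n/a,\ n/R^2\}.$$
*In a randomly ordered stream of resolution $q$, with probability at least $1-e^{-L}$, every $(a,R)$-chain has length at most $C_\star L^{10}\kappa$.*

In this section we condition on the multiset of observations and label them $x_1,\dots,x_n$. The columns $z_j=(x_i(j))_i$ are then fixed vectors.

### A. Informal Roadmap

Give each observation an independent uniform arrival time. We *handicap* an attribute by slightly moving these times to its disadvantage. A small handicap changes its probability of leading during a short window by only a constant factor. If the handicaps are well chosen, few attributes can lead in that window despite their own handicaps. Summing probabilities shows that few attributes lead at all.

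A handicap must have small norm, yet it must separate its attribute from rivals at every distance. Subsection B constructs such handicaps, and this is the only place where resolution matters. Subsection C groups nearly identical columns. Subsection D treats one window, and Subsection E combines the windows.

### B. Constructing the Handicaps

For $r\ge1$, put $H(r)=\min\{23qL^{3/2},\sqrt n/r\}$.

**Proposition 1.** *For every $r\ge1$ there are numbers $\phi_j$ and vectors $h_j\in\mathbb R^n$, with $\|h_j\|\le H(r)$ and $\|h_j\|_\infty\le32/r$, such that for all $j,\ell\in[d]$,*
$$\phi_j-\phi_\ell-\langle h_\ell,z_j-z_\ell\rangle\ \ge\ \|z_j-z_\ell\|-r.\tag{2}$$

*Proof.* Write $\rho=\|z_j-z_\ell\|$. If $H(r)=\sqrt n/r$, take $\phi_j=\|z_j\|^2/(2r)$ and $h_j=z_j/r$. The left side of (2) is then $\rho^2/(2r)\ge\rho-r$.

Otherwise, let $Z$ be the matrix with columns $z_j$. For $\theta>0$ and a probability vector $\mu$ on $[d]$, define
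$$F(z,\mu)=\frac{\|z-Z\mu\|^2}{2\theta}+\theta\sum_m\mu(m)\ln\mu(m).$$
Let $\mu_j$ minimize $F(z_j,\cdot)$, and set
$$\tilde z_j=z_j-Z\mu_j,\qquad \phi^\theta_j=F(z_j,\mu_j),\qquad h_j^\theta=\tilde z_j/\theta.$$
The point mass at $j$ shows that $\phi_j^\theta\le0$. Since entropy is at most $\ln d$, we get $\|h_j^\theta\|\le\sqrt{2\ln d}$. Also $\|h_j^\theta\|_\infty\le1/\theta$.

The minimizer $\mu_\ell$ has full support, so $\nabla_\mu F(z_\ell,\mu_\ell)$ is a constant vector. It is therefore orthogonal to $\mu_j-\mu_\ell$. Expanding $F$ around $(z_\ell,\mu_\ell)$ gives the identity
$$\phi_j^\theta-\phi_\ell^\theta-\langle h_\ell^\theta,z_j-z_\ell\rangle=\frac{\|\tilde z_j-\tilde z_\ell\|^2}{2\theta}+\theta\,\mathrm{KL}(\mu_j\|\mu_\ell).\tag{3}$$

If $\mu_j$ and $\mu_\ell$ have total variation distance at least $1/(2q)$, Pinsker's inequality makes the last term at least $\theta/(2q^2)$. If not, then $\|Z\mu_j-Z\mu_\ell\|_\infty<1/(2q)$. Every nonzero coordinate of $z_j-z_\ell$ has magnitude at least $1/q$, so in this case $\|\tilde z_j-\tilde z_\ell\|\ge\rho/2$. Hence (3) is at least
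$$\min\{\theta/(2q^2),\ \rho^2/(8\theta)\}.$$
This is at least $\rho/(16q)$ when $q\rho\le\theta\le2q\rho$.

Now let $(\phi_j,h_j)=16q\sum_\theta(\phi_j^\theta,h_j^\theta)$, summing over $\theta=2^mqr$ for $0\le m<L$. The norm bounds follow by the triangle inequality. Every term (3) is nonnegative, which proves (2) when $\rho\le r$. When $r<\rho\le\sqrt n$, one of the scales lies in $[q\rho,2q\rho]$, and it alone contributes at least $\rho$. ∎

### C. Grouping Similar Attributes

We group the columns by exponential shifts, following an idea from graph decomposition [11].

**Proposition 2.** *With $h_j$ as above, there is a map $\pi:[d]\to[d]$ such that:*

*(i) if $\pi(j)=\pi(j')$, then $\|z_j-z_{j'}\|\le4rL$;*

*(ii) for each $j$, the indices $j'$ that satisfy*
$$\langle h_{\pi(j)}-h_{\pi(j')},z_j-z_{j'}\rangle\le\frac r4+\frac{\|z_j-z_{j'}\|}{16L}\tag{4}$$
*have at most $3L$ distinct values $\pi(j')$.*

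*Proof.* Draw independent exponential variables $g_\ell$ of mean $r$. Let $\pi(j)$ maximize over $\ell$ the score
$$s(j,\ell)=\phi_\ell+\langle h_\ell,z_j-z_\ell\rangle+g_\ell,$$
and write $\operatorname{gap}(j,\ell)=s(j,\pi(j))-s(j,\ell)\ge0$.

Fix $j$ and suppose $d>3L$. Condition on which $3L$ scores are largest and on the values of the others. By memorylessness, each of these top scores independently exceeds the $(3L+1)$st by more than $r$ with probability at least $1/e$. So more than $3L$ indices have gap at most $r$ with probability at most $(1-1/e)^{3L}\le e^{-L}$.

Since $2de^{-L}<1$, we can fix the $g_\ell$ so that all are at most $rL$ and every $j$ has at most $3L$ indices of gap at most $r$.

We have $s(j,\pi(j))\ge s(j,j)\ge\phi_j$. Together with (2), this gives
$$\|z_j-z_\ell\|\le\operatorname{gap}(j,\ell)+2rL.$$
Applying this to $j$ and to $j'$ with $\ell=\pi(j')$, we get
$$\|z_j-z_{j'}\|\le\operatorname{gap}(j,\pi(j'))+4rL,$$
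which proves (i).

The left side of (4) equals $\operatorname{gap}(j,\pi(j'))+\operatorname{gap}(j',\pi(j))$. Thus (4) implies
$$\operatorname{gap}(j,\pi(j'))\le r/2+\operatorname{gap}(j,\pi(j'))/(16L).$$
This gap is therefore at most $r$, which proves (ii). ∎

### D. Leaders in One Window

Let the arrival times $T_i$ be independent and uniform on $[0,1]$. They induce a uniformly random order. Put $S(t)=\sum_ix_i\mathbf 1[T_i\le t]$. Let $N\in[n,2n)$ be a power of two, and call the multiples of $1/N$ in $[0,1)$ *grid times*.

Put $b=2a$. A *record* is a pair $(t,j)$, where $t$ is a grid time and $j$ is a $b$-leader of $S(t)$. Records $(t,j)$ and $(t',j')$ *clash* if $\|z_j-z_{j'}\|>R$ and
$$\max\{S_j(t)-S_{j'}(t),\ S_{j'}(t')-S_j(t')\}>7b.$$
Let $\chi(I)$ be the largest number of pairwise clashing records with times in $I$. The function $\chi$ is subadditive, and it equals $1$ on a single grid time.

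*Parameters.* We choose sufficiently large absolute constants $C_0$, $C_1$ and $C_\star$, in that order. Put $W=C_1L^7\kappa$. A *window* is a dyadic interval $I=[u,u+\Delta)$ with $\Delta\ge1/N$, at distance at least $W\Delta$ from both $0$ and $1$. For each window, set
$$\lambda=80C_0L^{3/2}\sqrt\Delta,\qquad r=\max\{16b/\lambda,\ R/(4L)\}\ge1,$$
and take $h_\ell$ and $\pi$ from Propositions 1 and 2. Also put $h_0=0$. Then
$$\lambda\|h_\ell\|_\infty\le\Delta,\qquad \lambda^2\|h_\ell\|^2\le W\Delta/(8L).\tag{5}$$
The first bound follows from $32\lambda/r\le2\lambda^2/b$ and $a\ge C_\star L^3$. For the second,
$$\lambda^2H(r)^2=O\big(L^6\Delta\min\{q^2,\ n\Delta/a^2,\ n/R^2\}\big)=O(L^6\Delta\kappa),$$
with constants depending only on $C_0$. In the case $\kappa=1+\sqrt n/a$, the last step uses $n\Delta/a^2\le\kappa^2\Delta$ and $\kappa\Delta\le W\Delta\le1$.

For $t\in I$ and $0\le\ell\le d$, define the handicapped sums
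$$S^\ell(t)=\sum_ix_i\mathbf 1[T_i+\lambda h_\ell(i)\le t].$$

*A typical event.* For a window and a pair $j,j'$, write
$$y=z_j-z_{j'},\qquad Y=\sum_iy_i,\qquad D^\ell(t)=S^\ell_j(t)-S^\ell_{j'}(t),\qquad \eta=C_0\big(\|y\|\sqrt{\Delta L}+L\big).$$
Let $G$ be the event that each grid cell contains at most $C_0L$ arrivals and that, for all windows, pairs, indices $\ell$ and grid times $t\in I$,
$$|D^0(u)-uY|\le\eta\sqrt{u/\Delta},\qquad \big|D^\ell(t)-D^0(u)-(t-u)Y+\lambda\langle h_\ell,y\rangle\big|\le\eta.\tag{6}$$
Both expressions are centered sums of independent terms bounded by $2$. Their variances are at most $u\|y\|^2$ and, by (5), $2\Delta\|y\|^2$. There are at most $e^{6L}$ conditions. Bernstein's inequality therefore gives $\Pr[G^c]\le e^{-3L}$ for a large enough absolute $C_0$.

**Proposition 3.** *Let $(v,w)\subseteq[0,1]$ have length at least $1/2$. Let $\mathcal F$ reveal which observations arrive outside $(v,w)$, and when. If a window $I\subset(v,w)$ is at distance at least $W\Delta$ from both $v$ and $w$, then*
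$$\mathbb E[\chi(I)\mathbf 1_G\mid\mathcal F]\le23L+8d\Pr[G^c\mid\mathcal F].$$

*Proof.* For $\ell\in[d]$, let $A_\ell$ be the event that some $j$ with $\pi(j)=\ell$ is a $b$-leader of $S(t)$ at a grid time $t\in I$. Define $A'_\ell$ in the same way, with $S^\ell$ in place of $S$.

*Step 1: comparing two leaders.* Assume $G$. Let $t,t'\in I$ be grid times. Suppose $j$ is a $b$-leader of $S^\ell(t)$ and $j'$ is a $b$-leader of $S^{\ell'}(t')$, so that
$$D^\ell(t)\ge-b,\qquad D^{\ell'}(t')\le b.\tag{7}$$
By (5), $\lambda|\langle h_\ell,y\rangle|\le\sqrt u\,\|y\|\le\eta\sqrt{u/\Delta}$. Hence (6) gives $|D^\ell(t)-tY|\le3\eta\sqrt{u/\Delta}$, and likewise for $(\ell',t')$. Combining these with (7), we get $u|Y|\le b+3\eta\sqrt{u/\Delta}$, and so $\Delta|Y|\le b+3\eta$.

Subtracting two instances of the second inequality in (6) now gives
$$\big|D^\ell(t)-D^{\ell'}(t')+\lambda\langle h_\ell-h_{\ell'},y\rangle\big|\le b+5\eta\le2b+\frac{\lambda\|y\|}{16L}.\tag{8}$$

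*Step 2: on $G$, we have $\chi(I)\le\sum_\ell\mathbf 1_{A_\ell}$.* Take two records in $I$ with $\pi(j)=\pi(j')$. By Proposition 2(i), either $\|y\|\le R$ or $\|y\|\le64bL/\lambda$. In the second case, (7) and (8) with $\ell=\ell'=0$ give $D^0(t)\le7b$ and $-D^0(t')\le7b$. In neither case do the records clash.

*Step 3: on $G$, we have $\sum_\ell\mathbf 1_{A'_\ell}\le3L$.* Suppose $A'_\ell$ and $A'_{\ell'}$ both occur, with witnesses $j$ and $j'$. By (7) and (8),
$$\lambda\langle h_\ell-h_{\ell'},y\rangle\le4b+\lambda\|y\|/(16L).$$
Since $4b/\lambda\le r/4$, this implies (4). Fix one witness $j$ and apply Proposition 2(ii).

*Step 4: removing the handicap.* Condition on $\mathcal F$, but not on $G$. The unrevealed times are independent and uniform on $(v,w)$. Clamp each time to $[u,u+\Delta]$. Let $P$ be the joint law of the clamped $T_i$, and $Q$ that of the clamped $T_i+s_i$, where $s_i=\lambda h_\ell(i)$. The probabilities of $A_\ell$ and $A'_\ell$ are those of a single set under $P$ and under $Q$.

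Since $|s_i|\le\Delta$, the shift does not change the clamped value of a revealed time. For an unrevealed time, it changes only the two endpoint masses. Thus $\zeta_i=dQ_i/dP_i-1$ takes the values
$$-\frac{s_i}{u-v},\qquad 0,\qquad \frac{s_i}{w-u-\Delta}.$$
Under $P$ it has mean zero and second moment at most $4s_i^2/(W\Delta)$. Also $|\zeta_i|\le1/W\le1/(4L)$. In this range, $(1+\zeta)^{-L}\le1-L\zeta+2L^2\zeta^2$. By (5),
$$\mathbb E_P\big[(dP/dQ)^L\big]\le\exp\!\left(\frac{8L^2\lambda^2\|h_\ell\|^2}{W\Delta}\right)\le e^L.$$
Markov's inequality gives $P[dP/dQ>e^2]\le e^{-L}$. Therefore
$$\Pr[A_\ell\mid\mathcal F]\le e^2\Pr[A'_\ell\mid\mathcal F]+e^{-L}.$$
Sum over $\ell$ and use Steps 2 and 3. The required expectation is at most $e^2(3L+d\Pr[G^c\mid\mathcal F])+1$, which proves the claim. ∎

### E. Combining the Windows

*Proof of Theorem 4.* Fix a grid time $v<1/2$, and let $\mathcal F_v$ reveal the arrivals up to $v$. Call a dyadic interval $[u,u+\Delta)\subseteq[v,1/2)$ of length at least $1/N$ *allowed* if $\Delta=1/N$ or $u\ge v+W\Delta$.

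The maximal allowed intervals partition $[v,1/2)$. By maximality, each has $u<v+(2W+1)\Delta$. So there are at most $4W$ of each length, and at most $4WL$ in total. Each either contains a single grid time or satisfies Proposition 3 with $w=1$.

Put $M=\lceil276WL^2\rceil$. Subadditivity and Markov's inequality give
$$\Pr\big[\chi([v,1/2))\ge M\mid\mathcal F_v\big]\le\tfrac13+2d\Pr[G^c\mid\mathcal F_v].$$
Set $v_0=0$. Let $v_{m+1}$ be the first grid time $t<1/2$ with $\chi([v_m,t])\ge M$, or $\infty$ if there is none. These are stopping times, so
$$\Pr[v_{m+1}<\infty]\le\tfrac13\Pr[v_m<\infty]+2d\Pr[G^c].$$
It follows that $\Pr[v_L<\infty]\le3^{-L}+3de^{-3L}$. Adding one grid time increases $\chi$ by at most $1$. Hence $v_L=\infty$ implies $\chi([0,1/2))\le LM$.

For $[1/2,1)$, run the same argument backwards, applying Proposition 3 to intervals $(0,w)$. This is valid because $\sum_ix_i$ is fixed, so the arrivals after $w$ determine $S(t)$ for all $t\ge w$.

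Thus $G$ holds and $\chi([0,1))\le2LM=O(L^{10}\kappa)$, except with probability
$$2(3^{-L}+3de^{-3L})+e^{-3L}\le e^{-L}.$$

Finally, take an $(a,R)$-chain and round the arrival time of each of its steps down to the grid. On $G$, this changes any difference of two sums by at most $C_0L\le a$. The chain becomes a family of pairwise clashing records, so its length is at most $\chi([0,1))$. ∎

## V. Utility Analysis

We may assume that $C_\star\ge1$ and that it is at least the constant in Fact 1.

### A. Worst Case Error

Here the dataset is arbitrary and only its order is random.

*Proof of Theorem 1.* Run Mechanism 1 with $K=\lceil4C_\star L^{10}k\rceil$, with $\epsilon_0$ from (1), and with $a=C_\star L^3/\epsilon_0$. At most $3n+2$ tools are started. With probability at least $1-\beta$, all have error at most $a$ and the conclusion of Theorem 4 holds with $R=0$. Assume this.

If $j$ is inserted at step $t$, then $j$ is an $a$-leader. For every $v$ already in $V$,
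$$c_j(t)\ge c^*(t)-a\ge\hat c^*(t)+18a\ge c_v(t)+17a.$$
The insertions therefore form an $(a,0)$-chain of distinct attributes. Their number is at most
$$C_\star L^{10}\min\{q^2,\ d,\ 1+\sqrt n/a\}.$$

We claim that this minimum is at most $2k$. This is clear if $k=q^2$ or $k=d$. Otherwise, for $\delta>0$ we have $a\ge\sqrt k/\epsilon$ and $k^{3/2}=\epsilon\sqrt n$. For $\delta=0$ we have $a\ge k/\epsilon$ and $k^2=\epsilon\sqrt n$. Both cases give $\sqrt n/a\le k$.

So $|V|$ never reaches $K$, and the test runs at every step. If it passes, then $c^*(t)-\hat c^*(t)\le21a$. If it fires, this difference is at most $2a$ after the insertion. Each counter has error at most $a$, so both outputs have error at most $22a$. Substituting the parameters gives the stated bounds. ∎

### B. Error on Light-Tailed Distributions

Real-valued streams can have many leaders. However, Theorem 4 says that only about $1/\tau^2$ of them are separated by $\tau\sqrt n$. With light-tailed gaps, two columns at that distance differ by at most about $\tau$ in every observation. Tracking their difference then costs only about $\tau^2$ in the sum of squares of Fact 2, and the two effects cancel.

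To exploit this, we truncate each difference at a logarithmic multiple of a bound on its $p$-quantile, as [1] does for a single stream.

For levels $m=1,\dots,L$, put
$$\Gamma=10L,\qquad \tau_m=2^{1-m},\qquad K_m=1+\left\lceil\frac{16C_\star L^{10}\Gamma^2}{p\tau_m^2}\right\rceil,$$
$$f_m(y)=\begin{cases}y,&|y|\le\tau_m,\\-\Gamma\tau_m/p,&|y|>\tau_m.\end{cases}$$
For a large absolute constant $C'$, also put
$$\eta=\frac{C'L^{21/2}\sqrt{\ln(e/\delta)}}{p^{3/2}\epsilon},\qquad E=3L\eta,\qquad a=10LE,\qquad \Theta_m=17a-4mE.$$

**Mechanism 2 (Tree of leaders).**

1. The shortlist $V$ is a tree. Its root is attribute $1$, has level $0$, and has a BT counter.
2. A node $j$ of level $m$ has a parent $v$ of smaller level. It has a BT counter for $\sigma_j(i)-\sigma_v(i)$, truncated to $[-\Gamma\tau_m,\Gamma\tau_m]$. Its estimate $\hat c_j$ is $\hat c_v$ plus this counter.
3. At step $t$, for each node $v$ of level below $m$ and each $j\in[d]$, define
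$$Q_m(v,j)=\hat c_v(t)-\hat c^*(t)+\sum_{i\le t}f_m\big(\sigma_j(i)-\sigma_v(i)\big).$$
4. For $m=L,L-1,\dots,1$, give $\max_{v,j}Q_m(v,j)$ to that level's AboveThreshold, with threshold $\Theta_m$. Skip a level that already has $K_m$ nodes.
5. At the first level that fires, select $(v,j)$ by the exponential mechanism with scores $Q_m$. Insert $j$ at that level with parent $v$, restart that AboveThreshold, and skip the remaining levels.
6. Release $\hat c^*(t)$ and an index attaining it.

*Proof of Theorem 2.* Assume $n\ge120L/p$, since otherwise a constant output suffices.

*Privacy.* Every tool of level $m$ has sensitivity at most $2\Gamma\tau_m/p$. Give it privacy parameter $\epsilon_m=2C_\star L^3\Gamma\tau_m/(p\eta)$, so that its error is at most $\eta$. Count the root's counter at level $1$. The squared privacy parameters sum to at most
$$\sum_m4K_m\epsilon_m^2=O\big(L^{21}/(p^3\eta^2)\big).$$
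Fact 2 applies when $C'$ is large enough.

*A typical event.* Put $R_m=\tau_m\sqrt{pn}/(4\Gamma)$. With probability at least $1-\beta$, every tool has error at most $\eta$, the conclusion of Theorem 4 holds for every $(a,R_m)$, and all $v,j,t$ satisfy
$$|\sigma_j(t)-\sigma_v(t)|\le\Gamma\omega_{vj},\qquad \#\{i\le t:|\sigma_j(i)-\sigma_v(i)|\ge\omega_{vj}\}\ge pt/2-30L.\tag{9}$$
The first part of (9) follows from Definition 5. The second is a Chernoff bound, since each observation is counted with probability at least $p$. Assume all of this. Taking $t=n$ in (9) gives
$$\|z_j-z_v\|\ge\omega_{vj}\sqrt{pn}/2.\tag{10}$$

*The scores.* Call $(v,j)$ *sound at level $m$* if $\omega_{vj}\le\tau_m$. By (9), a sound edge is never truncated. Write $\operatorname{adv}(j)=c_j(t)-\max_{v\in V}c_v(t)$. While all edges are sound, every estimate has error at most $(L+1)\eta\le E/2$, and the following hold.

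- (a) An unsound pair has $Q_m(v,j)\le60L/p\le E$. Indeed, at least $pt/2-30L$ terms of its sum are at most $-2\tau_m/p$, and the others are at most $\tau_m$.
- (b) A sound pair has $Q_m(v,j)\le\operatorname{adv}(j)+E$, because $f_m(y)\le y$ whenever $|y|\le\Gamma\tau_m$.
- (c) If $m=1$ or $\omega_{vj}\le\tau_m/\Gamma$, no term is penalized, so $Q_m(v,j)\ge\operatorname{adv}(j)-E$.

*Induction over the steps.* We show that after every step, all edges are sound, no level is full, and $\max_j\operatorname{adv}(j)\le17a$.

If no level fires, the last claim follows from (c) at level $1$.

Suppose level $m$ fires and selects $(v,j)$. Its score is at least $\Theta_m-2\eta>E$, so the pair is sound by (a). By (b),
$$\operatorname{adv}(j)\ge\Theta_m-2E\ge16.5a.$$
One observation raises the largest advantage by at most $1$, so it was at most $17a+1$ before the insertion. Hence $j$ is an $a$-leader, and the largest advantage falls to at most $a$.

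If $m=L$, the level cannot fill, since $K_L>n$. If $m<L$, then level $m+1$ has just passed. Yet $\operatorname{adv}(j)\ge\Theta_{m+1}+2E$. By (c), this forces $\omega_{v'j}>\tau_{m+1}/\Gamma$ for every earlier node $v'$ of level at most $m$. By (10), the insertions at level $m$ form an $(a,R_m)$-chain. Their number is at most $C_\star L^{10}n/R_m^2<K_m$.

This completes the induction. Both outputs have error at most $17a+E\le18a$. ∎

## VI. Optimality of the Error

As in [5], we hide many queries about a few sensitive observations in the sequence of leaders. Since we cannot choose the order of the stream, we let a planar random walk choose the queries.

This section proves Theorem 3. Put $\Lambda=\ln n$. All $o(\cdot)$ terms are uniform as $n\to\infty$.

### A. Small Values of $k$

If $k<\Lambda^8$, it suffices to show that $\alpha\ge m/2$ for $m=\lceil1/\epsilon\rceil$. Let each observation equal a fixed vector with probability $m/n$, and zero otherwise. For SumSelect, compare the first two unit vectors as choices of the fixed vector. For MaxSum, compare the first unit vector with zero.

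The number of chosen positions has median $m$ and variance at most $m$. It therefore lies in $[m,3m]$ with probability at least $1/4$. Condition on such a set of positions.

If $\alpha<m/2$, the two streams have disjoint sets of correct final outputs. They differ in at most $6/\epsilon$ positions. By group privacy, their failure probabilities sum to at least $e^{-6}-o(1)$. One of the two distributions thus has failure probability at least $e^{-6}/8-o(1)>10^{-4}$, a contradiction.

### B. The Hard Distribution

Now let $k\ge\Lambda^8$. Put
$$w=\lfloor\sqrt k/\Lambda^2\rfloor,\qquad J=\lceil w^2/\Lambda^2\rceil,\qquad \gamma=\frac{10}{w\sqrt n},\qquad m=\begin{cases}\sqrt J/(200\epsilon),&\delta>0,\\ J/(200\epsilon),&\delta=0.\end{cases}$$
Then $J,m\to\infty$, and the definition of $k$ gives
$$w\le n^{1/6}/\Lambda^2,\qquad w^2m\le\sqrt n/\Lambda^6.\tag{11}$$
We assume $\alpha\le m/4000$ and derive a contradiction. This proves the theorem.

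Let $\mathcal G=\{-w,\dots,w\}^2$. We use attributes $(u,o)\in\mathcal G\times\{0,1\}$, of which there are at most $d$. Any other attribute is identically zero.

Choose a unit $\eta$ with $1/(20w)\le\eta\le1/(10w)$. If $q$ is finite, take $\eta$ to be a multiple of $1/q$, which is possible because $q\ge10w$. Measured in this unit, the permitted error is at most $wm/200$.

Fix $\nu\in[-1,1]^{\mathcal G}$. Observation $i$ is built from the following independent ingredients:

- a uniform vector $\xi_i\in\{\pm1\}^2$;
- a uniform number $U_i\in[0,1]$;
- a *mark*, present with probability $m/n$.

If $i$ is marked, draw $y_i\in\{\pm1\}^{\mathcal G}$ with independent coordinates and mean $\nu$. Otherwise let $y_i=0$. Attribute $(u,o)$ has value
$$5w+\langle u,\xi_i\rangle-\mathbf 1\big[U_i\le\gamma\|u\|^2\big]+o\,w\,y_i(u)$$
in units of $\eta$. This is an integer in $[0,10w]$. For every $\nu$, we thus have an i.i.d. stream of resolution $q$.

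Call the $\xi_i$, the $U_i$ and the marks the *schedule*.

**Proposition 4.** *With probability at least $0.9$, the schedule has the following properties.*

*(i) There are at most $2m$ marks, and at least $m/4$ occur by step $n/2$.*

*(ii) There are distinct $u_1,\dots,u_J\in\mathcal G$ and steps $t_1,\dots,t_J\ge n/2$ such that, whatever the marked $y_i$ are, attribute $(u_s,0)$ leads every other attribute except $(u_s,1)$ by more than $wm$ units at step $t_s$.*

*Proof.* Property (i) holds with probability $1-o(1)$ by Chebyshev's inequality.

For (ii), consider $n/2\le t\le n$. Put $\Xi_t=\sum_{i\le t}\xi_i$ and $Z_t=\Xi_t/(2t\gamma)$. Note that $\gamma\|u\|^2\le20w/\sqrt n\le1$. By Bernstein's inequality, with probability $1-o(1)$ the sum of every attribute $(u,0)$ at every such step is
$$5wt+t\gamma\|Z_t\|^2-t\gamma\|u-Z_t\|^2+O\Big(\sqrt{w\sqrt n\,\Lambda}\Big).\tag{12}$$

Call $t$ *good* if $\|Z_t-u\|_\infty\le1/2-1/\Lambda$ for some $u\in\mathcal G$, and call this $u$ the *cell* of $t$. At a good step, the quadratic term in (12) favors its cell over every other grid point by at least
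$$2t\gamma/\Lambda\ge10\sqrt n/(w\Lambda).$$
By (11), this dominates both $wm$ and the error term in (12). The marked observations change a sum by at most $2wm$. The unused attributes trail by at least $wt>wm$. It remains to find $J$ distinct cells.

A simple random walk of length $l$ lands in a given interval of length $x\ge1$ with probability $O(x/\sqrt l)$. Also $10\sqrt n/w\le2t\gamma\le20\sqrt n/w$. So a coordinate of $Z_t$ is within $1/\Lambda$ of one of the $2w$ half-integers in $[-w,w]$ with probability $O(1/\Lambda)$. Hoeffding's inequality gives $\Pr[\|Z_t\|_\infty>w]\le4e^{-50}$. By Markov's inequality, at least $n/4$ steps are good with probability at least $0.99$.

Suppose good steps $t'<t$ have the same cell. Given $\Xi_{t'}$, each coordinate of $\Xi_t-\Xi_{t'}$ must then lie in a fixed interval of length at most $40\sqrt n/w$. This has probability $O(n/(w^2(t-t')))$. The expected number of ordered pairs of good steps with equal cells, including the diagonal, is therefore $O(n^2\Lambda/w^2)$.

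With probability $1-o(1)$, that number is at most $n^2\Lambda^{3/2}/w^2$. By Cauchy–Schwarz, there are then at least $w^2/(16\Lambda^{3/2})\ge J$ distinct cells. ∎

### C. From Accuracy to a Privacy Violation

Draw $\nu$ uniformly from $[-1,1]^{\mathcal G}$, independently of the schedule. By averaging, some schedule satisfying Proposition 4 has conditional failure probability at most $2\beta$. Fix that schedule. Write $\nu_s=\nu(u_s)$ and $Y_s=\sum_{i\le t_s}y_i(u_s)$.

At step $t_s$, the sum of $(u_s,0)$ is a known number $P_s$, and that of $(u_s,1)$ is $P_s+wY_s$. Define $f_s\in\{\pm1\}$ from the output at that step:

- For SumSelect, let $f_s=1$ exactly when the output is $(u_s,1)$.
- For MaxSum, let $f_s=1$ exactly when the output exceeds $P_s+wm/200$ units.

When the mechanism is accurate, $f_s$ is the sign of $Y_s$ whenever $|Y_s|>m/100$.

Let $\bar y_s$ be $Y_s$ divided by the number of marks up to $t_s$, which is at least $m/4$. Accuracy implies $f_s\bar y_s\ge|\bar y_s|-2/25$. Moreover, $\mathbb E|\bar y_s|\ge\mathbb E|\nu_s|=1/2$ and $\mathbb E|\bar y_s-\nu_s|\le2/\sqrt m$. Hence
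$$\mathbb E\sum_{s\le J}f_s\nu_s\ge J\big(\tfrac12-\tfrac2{25}-4\beta-o(1)\big)\ge J/3.\tag{13}$$
The vector $f$ is a differentially private function of the at most $2m$ marked vectors $y_i$. We finish with the packing and fingerprinting arguments of [12], [13], [14].

*Pure privacy.* Replace the marked vectors by fixed ones. Then $f$ is independent of $\nu$, and Hoeffding's inequality gives $\Pr[\sum_sf_s\nu_s\ge J/6]\le e^{-J/72}$. By group privacy, the same event on the true stream has probability at most
$$e^{2\epsilon m-J/72}=e^{J/100-J/72}=o(1).$$
This contradicts (13).

*Approximate privacy.* For each marked $i$, put $\Psi_i=\sum_sf_s(y_i(u_s)-\nu_s)$. Let $g_s(x)=\mathbb E[f_s\mid\nu_s=x]$, which is a polynomial. Differentiating the likelihood gives
$$\mathbb E\Big[f_s\sum_{i\text{ marked}}(y_i(u_s)-\nu_s)\ \Big|\ \nu_s=x\Big]=(1-x^2)g_s'(x).$$
Integrating by parts and using (13),
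$$\sum_i\mathbb E\Psi_i=2\,\mathbb E\sum_sf_s\nu_s\ge2J/3.$$

Define $\Psi_i'$ like $\Psi_i$, but compute $f$ after replacing $y_i$ in the stream by an independent copy with the same $\nu$. Then $\mathbb E\Psi'_i=0$ and $\mathbb E|\Psi_i'|\le\sqrt J$. Both variables are bounded by $2J$. Applying privacy to their positive and negative parts gives
$$\mathbb E\Psi_i\le\tfrac12(e^\epsilon-e^{-\epsilon})\sqrt J+4J\delta\le2\epsilon\sqrt J+4J\delta.$$
Summing over the marks yields $2J/3\le J/50+8Jm\delta$. This is impossible for large $n$, since $m\le\sqrt n$ and $\delta\le1/n$. Theorem 3 follows. ∎

## VII. Related Work

Continual release and the BT algorithm are due to [3], [4]. Its optimality for a single sum was recently established in [16], [17]. We take from [1] the pairing of worst-case privacy with distributional utility, and the use of a quantile to control a light tail. Wang et al. [15] continued the study of truncation for real-valued streams.

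The closest earlier result is that of Jain et al. [5]. In our range of $\epsilon$, their optimal errors for adversarial order are $\tilde\Theta(\min\{\sqrt d/\epsilon,\ n^{1/3}/\epsilon^{2/3}\})$ under approximate privacy and $\tilde\Theta(\min\{d/\epsilon,\ \sqrt{n/\epsilon}\})$ under pure privacy. Theorems 1 and 3 say that random order replaces $n$ by $\sqrt n$, and $d$ by $\min\{d,q^2\}$, in both formulas. We know of no earlier polynomial improvement on their bounds that holds for all i.i.d. streams.

Other work avoids the lower bound in different ways. Cardoso and Rogers [18] consider streams whose leader seldom changes. Henzinger, Sricharan and Steiner [19] give bounds in terms of the dimension and the size of the answer. Li, Wang and Ye [20] obtain polylogarithmic additive error by allowing relative error, which does not improve the total error when the maximum grows linearly. Triggering a private selection with AboveThreshold, as in Mechanism 1, is standard and appears in [18], [20]. Our analysis differs in retaining former leaders and bounding how many are needed.

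Outside privacy, Dong and Yoshida [21] use random order to keep multiplicatively approximate solutions from changing often. Theorem 4 is closer in spirit to the isolation lemma [22], to winner gaps in smoothed analysis [23], and to Nazarov's bound on the Gaussian perimeter of a polytope [24]. The first two also exploit discreteness, but their bounds are polynomial in the number of random coefficients, which here would be $n$. Proposition 1 is what lets us pay only logarithms of $n$ and $d$.

## VIII. Conclusion

For binary data, the polynomial cost of continually releasing a leader comes entirely from the order of the stream. For real-valued data, part of that cost survives random order, and we have determined it at every resolution. Under approximate privacy, light-tailed gaps remove it again.

The bound $B$ studied in [1] therefore matters more for leaders than for sums. For integer observations in $\{0,\dots,B\}$, with $n$ and $d$ large enough that $k=B^2$, the optimal error is $\tilde\Theta(B^2/\epsilon)$ under approximate privacy and $\tilde\Theta(B^3/\epsilon)$ under pure privacy.

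We have not determined the correct powers of the logarithms, or the optimal error for light-tailed gaps under pure privacy.
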